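# On the Computational Power of Sigmoid Folding Architectures: They Match Every Pattern but Cannot Replace One Linear Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Folding architectures (recursive neural networks) with sigmoid transfer functions can simulate all finite tree automata. We determine two boundaries of what else they can do with exact arithmetic.

First, one sigmoid layer with rational weights simulates every tree automaton with equality and disequality constraints. In particular it recognizes all non-linear pattern languages, which answers a question of Küchler (1998).

Secondly, and this is the main result, there is a tree language that a single linear neuron recognizes but no sigmoid folding architecture does. This holds for any number of neurons and layers, arbitrary real weights, higher-order connections and any read-out definable in the real exponential field. No margin, noise or bound on the precision is assumed. Sigmoid architectures also cannot decide the sign of an arithmetic expression, or compare two yields in dictionary order. It follows that sigmoid and piecewise linear architectures are incomparable, and that a connection bypassing the sigmoids strictly increases the computational power. The proof treats the gain of the exponential function as an indeterminate, which turns the vanishing of gradients into an exact algebraic statement.

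**Keywords** Theory of Neural Networks, Recursive Architectures, Computational Power, Tree Automata, Pattern Languages, O-Minimality.

## 1 Introduction

### 1.1 Motivation

The *folding architecture* (FA) processes a tree from the leaves to the root. At each node one fixed network combines the label with the states of the children. With threshold neurons this is just a finite tree automaton. Sigmoid neurons provide infinitely many states, and Küchler [20] asked what can be done with them.

His test case was the class of *non-linear pattern languages*, such as the trees that contain a subterm $f(t,t)$. Finite automata cannot compare subtrees, yet trained networks did well on these tasks. He conjectured that the sigmoid FA recognizes non-regular languages that are more than word languages in disguise. He left open whether it recognizes the pattern languages, and how far its power extends.

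One might expect that the choice of transfer function hardly matters. A sigmoid is almost linear near the origin, sigmoid networks are universal approximators, and given extra time they simulate Turing machines (Kilian and Siegelmann [17]). We show that on trees this expectation is wrong in both directions.

### 1.2 Preview

Sections 2 and 3 fix the terminology. Section 4 deals with pattern languages, Section 5 develops the tool for the lower bounds, and Section 6 applies it. The main results are:

▷ A sigmoid FA with one first-order layer, one output unit and rational weights simulates any tree automaton with equality and disequality constraints (Theorem 1).

▷ No piecewise linear FA detects the pattern $f(X,X)$, and no sigmoid FA detects it with a margin (Theorem 2).

▷ If every path through the folding part meets a sigmoid, then the FA recognizes no language that contains a *sliding comparison* (Theorem 4). Examples are the sign of an arithmetic expression, the dictionary order of yields and the comparison of label frequencies (Theorem 5).

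▷ One such language is recognized by a single linear neuron. Thus sigmoid and piecewise linear architectures are incomparable (Corollary 1).

Section 7 discusses earlier work, and Section 8 states what remains open.

## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet of maximum rank $k\ge1$, and $\mathcal T(\Sigma)$ the set of trees over $\Sigma$. We write $t|_p$ for the subtree at position $p$. The *depth* of $p$ is its length $|p|$. The *yield* $yd(t)$ is the word of leaf labels, and $\#_a(t)$ counts the label $a$. If $P$ is a term or a tuple of terms, $P[s]$ results from substituting the tuple of trees $s$ for its variables.

A *pattern* $\pi$ is a term whose variables may be repeated. As in [20], $IL[\pi]$ is the set of its ground instances, and $OL[\pi]$ is the set of trees with a subtree in $IL[\pi]$. Boolean combinations of these languages form the classes $BIL$ and $BOL$. Throughout, $\Sigma_0=\{a,b,f\}$ has two constants and a binary symbol, and $\mathcal L_2=OL[f(X,X)]\subseteq\mathcal T(\Sigma_0)$.

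**Definition 1 (Constraint Automaton)** A *constraint automaton* consists of a finite set $Q$ of states, final states $F\subseteq Q$, a number $d\geq 1$ and a transition function $\delta$. It assigns to $t=a(t_1,\dots,t_n)$ the state
$$q(t)=\delta\big(a,q(t_1),\dots,q(t_n),E(t)\big).$$
Here $E(t)$ is the set of pairs $(p,p')$ of positions of $t$ with $1\le|p|,|p'|\le d$ and $t|_p=t|_{p'}$. The tree is accepted iff $q(t)\in F$.

These are the deterministic automata with equality and disequality constraints (Comon et al. [8, Chapter 4]). Nondeterminism adds nothing: $E(t)$ does not depend on the run, so the subset construction applies. Membership of $t$ in $IL[\pi]$ depends only on the labels near the root and on $E(t)$ for a suitable $d$. Hence constraint automata recognize all of $BIL$ and $BOL$.

A set or function is *definable* if it is first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$.

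## 3 Folding Architecture

**Definition 2 (Folding Architecture)** An FA of dimension $m$ has a *cell* $g_a:(\mathbb R^m)^n\to\mathbb R^m$ for each symbol $a$ of rank $n$, and a *read-out* $h:\mathbb R^m\to\mathbb R$. The state of a tree is
$$\tilde g(a(t_1,\dots,t_n))=g_a(\tilde g(t_1),\dots,\tilde g(t_n)).$$
The FA *recognizes* $\{t\mid h(\tilde g(t))>0\}$. It does so *strictly* if the output is never $0$, and *with a margin* if the output is bounded away from $0$.

In the architecture of [20] all cells come from one network $g$ with at least one layer, the *folding part*:
$$g_a(x_1,\dots,x_n)=g(c(a),x_1,\dots,x_n,nil,\dots,nil).$$
Here $c(a)$ encodes the label and $nil\in\mathbb R^m$ encodes the empty tree. The read-out is another layered network. Each neuron applies a transfer function to an affine (*first-order*) or polynomial (*higher-order*) function of the previous layer.

We speak of a *sigmoid FA* if the transfer function is $\tanh$. The classical sigmoid $\sigma_c(y)=1/(1+e^{-y})$ with output threshold $1/2$ is equivalent, since $\tanh y=2\sigma_c(2y)-1$. Our lower bounds hold for a much larger class.

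**Definition 3 (Shortcut-Free)** A *circuit* is a finite acyclic network in which each gate computes either $\exp$ or a semialgebraic function with real coefficients, not necessarily continuous. It has *exp-depth in* $[n,n']$ if every path from an input to an output contains at least $n$ and at most $n'$ exponential gates. An FA is *shortcut-free* if its read-out is definable and its cells are circuits of exp-depth in $[1,r]$ for some $r$.

Every sigmoid FA is shortcut-free. One may also use Gaussian or softmax layers, and insert ReLU, threshold or normalization layers before or after them. Only paths that bypass all exponentials are excluded.

## 4 Pattern Languages

Sigmoid neurons multiply and copy only approximately. However, equal subtrees suffer exactly the same errors. We use this to build a code in which each tree is isolated from all others, at a distance that the network knows.

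### 4.1 Single Layers and Products

We use one $\tanh$ layer and a one-of-$|\Sigma|$ label code. A *register* is a rational linear combination of the outputs of a group of neurons, with disjoint groups for different registers. A register can thus be updated by any expression
$$\textstyle\sum_i c_i\tanh(\ell_i+b_{i,a}),$$
where $a$ is the current label, $c_i,b_{i,a}\in\mathbb Q$, and the $\ell_i$ are rational linear forms in the registers of the children. We call such expressions *admissible*. A rational vector $nil$ can give the registers any prescribed rational values.

**Lemma 1 (Products)** *For each $n\ge1$ there is an analytic function $\varepsilon$ with $|\varepsilon|,|\partial_i\varepsilon|\le1/4$ on $[-1,1]^n$ such that the following holds. For any rational linear forms $\ell_1,\dots,\ell_n$ and any label $a$, some admissible expression $\langle\ell_1\cdots\ell_n\rangle_a$ equals*
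$$\ell_1\cdots\ell_n\,\big(1+\varepsilon(\ell_1,\dots,\ell_n)\big)$$
*at label $a$ and equals $0$ at all other labels.*

**Proof** Let $\psi(y)=\tanh(y+1)-\tanh y$. The expression $\tanh(y+[\text{label}=a])-\tanh y$ equals $\psi(y)$ at $a$ and $0$ elsewhere. As $\psi$ is not a polynomial, $\psi^{(n)}(b)\ne0$ for some rational $b$. Now
$$\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\psi\Big(b+\eta\sum_{i\in S}\ell_i\Big)=\eta^n\ell_1\cdots\ell_n\int_{[0,1]^n}\psi^{(n)}\Big(b+\eta\sum_i s_i\ell_i\Big)\,ds .$$
Take $\eta>0$ small and rational, and divide by a sufficiently close rational approximation of $\eta^n\psi^{(n)}(b)$. ■

We write $\langle\cdot\rangle$ for the sum of the $\langle\cdot\rangle_a$ over all labels. On $[-1,1]^n$ it agrees with the exact product up to a factor in $[1/2,2]$. The same is true of each of its partial derivatives.

### 4.2 An Isolating Code

Pad all nodes to $k$ children with the empty tree $\bot$, and put $\bot|_p=\bot$. Let $c_\bot=0$ and $c_a=\tanh b_a$, with distinct rationals $b_a\in(0,1/2)$. Let $0<\kappa\le1/10$ be rational and so small that these constants are at least $4\kappa$ apart.

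We define registers $\rho$ and $u$. Put $\rho(\bot)=\kappa$ and $u(\bot)=0$. For $t=a(t_1,\dots,t_k)$, with $\rho_j=\rho(t_j)$ and $u_j=u(t_j)$, put
$$\rho(t)=\kappa^{k+1}\langle\rho_1\cdots\rho_k\rangle,\qquad u(t)=c_a+\sum_{j=1}^k\kappa^j\langle\rho_1\cdots\rho_{j-1}u_j\rangle .$$
By induction $0<\rho(t)\le\kappa$ and $c_a\le u(t)\le c_a+3\kappa\le1$. Let $\phi(\rho,u)$ be the approximate product of two factors from Lemma 1, and set
$$\zeta(t)=\big(\rho(t),\ \phi(\rho(t),u(t))\big).$$

**Lemma 2 (Isolation)** *Let $s\ne t$ and $M=\max(\rho(s),\rho(t))$. Then*

a. $|u(s)-u(t)|\ge M$,

b. $\|\zeta(s)-\zeta(t)\|_\infty\ge M^2/6$.

**Proof**

a. We use induction, counting $\bot$ as a label. If the root labels differ, then $|u(s)-u(t)|\ge4\kappa-3\kappa\ge M$.

Otherwise let $j$ be the first index with $s_j\ne t_j$. Let $\Pi$ be the common value of $\rho_1\cdots\rho_{j-1}$, and let $M'=\max(\rho(s_j),\rho(t_j))$. In the sums defining $u(s)$ and $u(t)$, the terms before the $j$-th coincide exactly. By induction and the bound on the derivative, the $j$-th terms differ by at least $\kappa^j\Pi M'/2$. In either sum, the later terms add up to a number in $[0,3\kappa^{j+1}\Pi M']$. Therefore
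$$|u(s)-u(t)|\ge\kappa^j\Pi M'(1/2-3\kappa)\ge2\kappa^{k+1}\Pi M'\ge M .$$

b. We have $\partial\phi/\partial u\ge\rho/2$ and $|\partial\phi/\partial\rho|\le2$. Changing $u$ at $\rho=M$ and then changing $\rho$, we get from (a)
$$|\zeta_2(s)-\zeta_2(t)|+2|\zeta_1(s)-\zeta_1(t)|\ge M^2/2 .\qquad■$$

### 4.3 Simulating Constraint Automata

**Theorem 1** *Every language of a constraint automaton, and hence every language in $BOL$ or $BIL$, is strictly recognized by a sigmoid FA with first-order connections, rational weights, one layer as folding part and one output unit.*

**Proof** Enlarge the states so that they store the labels down to depth $d$. Two subtrees are equal iff their root labels agree and their children are pairwise equal. So we may assume that a transition depends only on the label, the states of the children, and the outcomes of the *tests*
$$t|_{ip}=t|_{jp'}\qquad(1\le i,j\le k,\ \ 1\le|p|,|p'|\le d).$$
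Add a state for $\bot$. A *case* $\chi$ consists of states $q_1,\dots,q_k$ and an outcome for each test. Extend $\delta$ arbitrarily to all pairs $(a,\chi)$. Let $N\geq|Q|$ be the number of cases, and put $\eta=1/(4N)$. We choose $\kappa$ sufficiently small in terms of $d$ and $\eta$.

*Copies.* For $1\le|p|\le d$ introduce pairs of registers by
$$z_p(\bot)=\zeta(\bot)=(\kappa,0),\qquad z_j(t)=(\tanh\rho_j,\langle\rho_ju_j\rangle),\qquad z_{jp}(t)=\tanh z_p(t_j),$$
where $\tanh$ acts on each coordinate. Then $z_p(t)$ arises from $\zeta(t|_p)$ by at most $d$ applications of $\tanh$ to each coordinate. The coordinates of $\zeta(s)$ lie in $[0,2\rho(s)]$, and $0\le y-\tanh y\le y^3/3$ for $y\ge0$. Hence
$$\|z_p(t)-\zeta(t|_p)\|_\infty\le3d\kappa\,\rho(t|_p)^2. \tag{1}$$

*Tests.* Consider the test of $s=t|_{ip}$ against $s'=t|_{jp'}$, and let $M=\max(\rho(s),\rho(s'))$. Write $z_p(t_i)=(y_1,y_2)$ and $z_{p'}(t_j)=(y_1',y_2')$. Give the two outcomes the weights
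$$T_{\ne}=(y_1-y_1')^2+(y_2-y_2')^2,\qquad T_==\kappa\,(y_1^4+y_1'^4).$$
Both lie in $[0,1]$. For small $\kappa$, (1) and Lemma 2b give
$$\frac{\kappa M^4}{16}\le T_=\le2\kappa M^4,\qquad T_\ne\le72d^2\kappa^2M^4\ \text{ if }s=s',\qquad T_\ne\ge \frac{M^4}{49}\ \text{ if }s\ne s'.$$
So the true outcome has positive weight. The weight of the false outcome is at most $1152d^2\kappa\le\eta^2$ times as large.

*States.* Introduce a register $v_q$ for each state $q$. We maintain the invariant
$$0\le v_q(t)\le1,\qquad v_{q(t)}(t)>0,\qquad v_q(t)\le\eta\,v_{q(t)}(t)\ \text{ for }q\ne q(t). \tag{2}$$
For $\bot$ take a unit vector. For a case $\chi$, let $W_\chi$ be the product of $v_{q_1}(t_1)^2\cdots v_{q_k}(t_k)^2$ and the weights of the outcomes in $\chi$.

Multiplied out, $W_\chi$ is a positive rational combination of products of squares of linear forms with values in $[-1,1]$. Applying Lemma 1 to each product gives an admissible expression $\langle W_\chi\rangle_a$. It lies in $[W_\chi/2,2W_\chi]$ at label $a$ and vanishes otherwise. Put
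$$v_q(t)=\frac1{2N}\sum_{(a,\chi):\ \delta(a,\chi)=q}\langle W_\chi\rangle_a .$$
Then $0\le v_q(t)\le1$. The true case has a value $W>0$, and every other case has $W_\chi\le\eta^2W$. Thus $v_{q(t)}(t)\ge W/(4N)=\eta W$, while $v_q(t)\le\eta^2W$ for all other $q$. This proves (2).

By (2), the output $\tanh\big(\sum_{q\in F}v_q-\sum_{q\notin F}v_q\big)$ is non-zero and has the correct sign. ■

### 4.4 Linear Pieces and Margins

**Theorem 2**

a. *No FA whose cells are piecewise affine, with finitely many pieces, recognizes $\mathcal L_2$. The coefficients and the read-out may be arbitrary.*

b. *No sigmoid FA recognizes $\mathcal L_2$ with a margin.*

**Proof** Let $N_n$ count the trees outside $\mathcal L_2$ of height at most $n$. Then $N_0=2$ and $N_{n+1}=2+N_n(N_n-1)$, so $N_n>3^{2^{n-1}}$ for $n\ge1$. For two distinct such trees $s,t$ we have $f(s,s)\in\mathcal L_2$ and $f(s,t)\notin\mathcal L_2$.

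a. Let $\theta_1,\dots,\theta_w$ list the coefficients of all pieces and the coordinates of the leaf states. Each coordinate of the state of a tree of height at most $n$ is a polynomial in the $\theta_i$ of degree at most $n+1$. Its coefficients are non-negative integers of sum at most $(2m+1)^n$. Hence there are only $2^{O(n^{w+1})}$ such states. For large $n$, two distinct trees outside $\mathcal L_2$ have the same state, and the FA errs on $f(s,s)$ or $f(s,t)$.

b. The states are bounded. Choose distinct trees $s_i\notin\mathcal L_2$ whose states converge. By continuity, the outputs on $f(s_i,s_i)$ and on $f(s_i,s_{i+1})$ have the same limit, which must be $0$. ■

**Remarks** Strict recognition is exactly the criterion used in the experiments of [20], and Theorem 1 uses the same layout with more neurons. So the task $\mathcal L_2$ studied there has an exact solution. By Theorem 2b, every exact solution has outputs arbitrarily close to zero.

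## 5 Deep Circuits and Definable Relations

### 5.1 Known Tools

We call a definable subset of $\mathbb R^q$ *thin* if it has empty interior. The following results are used without proof.

**(F1)** (Wilkie [31]) $\mathbb R_{\exp}$ is o-minimal and model complete. In particular, every definable set has the form $\{z\mid\exists u\in\mathbb R^\ell:\ P(z,u,e^{u_1},\dots,e^{u_\ell})=0\}$ for a real polynomial $P$.

**(F2)** (van den Dries [9], van den Dries and Miller [10]) Definable sets are finite unions of o-minimal cells, and so are Borel. Definable choice holds. A definable function of one variable is analytic outside a finite set. Boundaries of definable sets are thin, as are closures and finite unions of thin sets. A definable subset of $\mathbb R^{q_1}\times\mathbb R^{q_2}$ is thin iff the points of $\mathbb R^{q_1}$ with non-thin fiber form a thin set.

**(F3)** (Marker and Steinhorn [21]) Let $U_1,U_2,\dots\subseteq\mathbb R^n$ belong to one definable family, and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Then the *ultralimit* $\{x\mid\{i\mid x\in U_i\}\in\mathcal U\}$ is definable. We always take $\mathcal U$ non-principal.

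**(F4)** (Rosenlicht [26, Proposition 4]) Let $K\supseteq\mathbb R$ be a field with module of differentials $\Omega_{K/\mathbb R}$. Let $b_1,\dots,b_n\in\mathbb R$ be linearly independent over $\mathbb Q$. If $v_j\in K^\times$, $y\in K$ and $\sum_jb_j\,dv_j/v_j=dy$, then every $v_j$ is algebraic over $\mathbb R$.

**(F5)** (Jankov–von Neumann uniformization; Kechris [15, 18.1, 21.6 and 8.38]) Let $A\subseteq\mathbb R\times\mathbb R^q$ be Borel with non-meager projection to $\mathbb R$. Then $A$ contains the graph of a continuous function defined on a dense $G_\delta$ subset of some open interval.

### 5.2 The Gain as an Indeterminate

Let $\mathcal M$ be the field of fractions of the real analytic functions on an open interval, and let $\tau\in\mathcal M$ be the identity function. Shrinking the interval embeds $\mathcal M$ into the new field, so all identities persist.

Let $\lambda$ be an indeterminate. An $\mathbb R$-linear derivation $D:\mathcal M\to\mathcal M(\lambda)$ *has gain $\lambda$* on an analytic function $y$ if
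$$D(e^y)=\lambda\,e^y\,Dy .$$
Equivalently, the linear map that $D$ induces on $\mathcal M(\lambda)\otimes\Omega_{\mathcal M/\mathbb R}$ annihilates
$$\omega_\lambda(y)=e^{-y}\,d(e^y)-\lambda\,dy .$$
Such a derivation obeys the usual rules, except that each exponential contributes an extra factor $\lambda$. The next lemma says that this is never inconsistent. The independence statement in its proof, and the argument for it, are due to Ax [3].

**Lemma 3 (Free Gain)** *For any analytic $y_1,\dots,y_n$ there is a derivation $D$ with $D\tau=1$ that has gain $\lambda$ on every $y_i$.*

**Proof** The map $\omega_\lambda$ is additive and vanishes on constants. So we may assume that the $y_i$ are linearly independent over $\mathbb Q$ modulo constants. It suffices to show that $d\tau,\omega_\lambda(y_1),\dots,\omega_\lambda(y_n)$ are linearly independent over $\mathcal M(\lambda)$. For this it suffices to show independence over $\mathcal M$ at $\lambda=1$.

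Suppose $c_0\,d\tau+\sum_ic_i\,\omega_1(y_i)=0$. The ordinary derivative annihilates each $\omega_1(y_i)$, so $c_0=0$. Take a non-trivial relation with as few terms as possible and one coefficient equal to $1$.

The additive map $f\,dg\mapsto f'\,dg+f\,d(g')$ is well defined on $\Omega_{\mathcal M/\mathbb R}$. It sends $dv/v$ to $d(v'/v)$, and hence $\omega_1(y_i)$ to $0$. So $\sum_ic_i'\,\omega_1(y_i)=0$. This relation is shorter, and therefore all $c_i$ are real constants.

Write $c_i=\sum_jn_{ij}b_j$ with integers $n_{ij}$ and reals $b_j$ independent over $\mathbb Q$. With $v_j=\exp(\sum_in_{ij}y_i)$, the relation reads $\sum_jb_j\,dv_j/v_j=d(\sum_ic_iy_i)$. By (F4) each $v_j$ is constant. Then all $n_{ij}$ vanish, a contradiction. ■

Next we show that a fixed definable relation involves only a bounded power of $\lambda$.

**Lemma 4 (Bounded Degree)** *Let $Z\subseteq\mathbb R^M\times\mathbb R^p\times\mathbb R$ be definable, with all fibers $Z_{x,c}\subseteq\mathbb R$ finite. There is a number $\ell$ with the following property.*

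*Let $c\in\mathbb R^p$, and let $x(\tau)$ be a definable curve with $\tau\in Z_{x(\tau),c}$ throughout an interval. Then on some subinterval $x$ is analytic, and there are analytic $u_1,\dots,u_\ell$ and polynomials $\Delta\ne0,\ b_1,\dots,b_M\in\mathcal M[\lambda]$ of degree at most $\ell$ such that*
$$\Delta\cdot D\tau=\sum_jb_j\cdot Dx_j \tag{3}$$
*for every derivation $D$, on this or a smaller interval, that has gain $\lambda$ on $u_1,\dots,u_\ell$.*

**Proof** Take $P$ and $\ell$ from (F1). By (F2), on some subinterval $x$ is analytic and there is an analytic solution $u$ of
$$P(x(\tau),c,\tau,u(\tau),e^{u(\tau)})=0 .$$
Among all such subintervals and solutions, choose one with the largest number of constant coordinates $u_j$. Let $\Gamma=(x,\tau,u,v)$ with $v=e^u$, and let $K=\mathbb R(\Gamma)\subseteq\mathcal M$.

*Claim. If a derivation $\partial:K\to K$ vanishes on $\mathbb R(x)$ and satisfies $\partial v_j=v_j\,\partial u_j$ for all $j$, then $\partial=0$.*

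Write $\partial\Gamma=\xi(\Gamma)$ for a rational vector field $\xi$. We can choose $\xi$ so that its $x$-components are $0$, its $u_j$-component is $0$ whenever $u_j$ is constant, and its $v_j$-component is $v_j$ times its $u_j$-component. Pick $\tau_0$ such that $\xi$ is regular at $\Gamma(\tau_0)$ and no non-zero component of $\partial\Gamma$ vanishes at $\tau_0$.

Let $\Phi_s$ be the local analytic flow of $\xi$. For all $i\geq0$ we have $(\xi^iP)(\Gamma)=\partial^i(P(\Gamma))=0$. So $P$ vanishes at $\Phi_s(\Gamma(\tau))$ for all $(s,\tau)$ near $(0,\tau_0)$. The flow fixes $x$ and preserves the equations $v_j=e^{u_j}$. Hence
$$\Phi_s(\Gamma(\tau))=\big(x(\tau),\,T(s,\tau),\,U(s,\tau),\,e^{U(s,\tau)}\big)\quad\text{with}\quad T(s,\tau)\in Z_{x(\tau),c}.$$
This fiber is finite, so $T(s,\tau)=\tau$ by continuity. In particular $\partial\tau=0$.

If $\partial\ne0$, then $\partial u_j\ne0$ for some $j$, and this $u_j$ is not constant. The implicit function theorem gives an analytic $s(\tau)$ near $\tau_0$ with $U_j(s(\tau),\tau)=u_j(\tau_0)$. Then $U(s(\tau),\tau)$ is a solution with more constant coordinates than $u$. This contradiction proves the claim.

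By duality, the claim says that the forms $\omega_1(u_j)$ span the finite-dimensional space $\Omega_{K/\mathbb R(x)}$. Choose a basis among them. Let $\Delta(\lambda)$ be the determinant of the corresponding forms $\omega_\lambda(u_j)$ in this basis, with $\Delta=1$ if the space is zero. Then $\Delta(1)=1$ and $\deg\Delta\le\ell$. Cramer's rule gives $a_j\in K[\lambda]$ of degree less than $\ell$ such that
$$\Delta\,d\tau-\sum_ja_j\,\omega_\lambda(u_j)$$
vanishes in $\Omega_{K/\mathbb R(x)}[\lambda]$. The kernel of $\Omega_{K/\mathbb R}\to\Omega_{K/\mathbb R(x)}$ is spanned by the $dx_j$. So in $\Omega_{K/\mathbb R}[\lambda]$ the expression equals $\sum_jb_j\,dx_j$ with $\deg b_j\le\ell$. Applying $D$ yields (3). ■

### 5.3 An Exact Form of the Vanishing Gradient

**Theorem 3 (Forgetting)** *Let $B\subseteq\mathbb R^M\times\mathbb R^q$ be definable with all fibers $B_x$ thin, and let $r\ge1$. There is a finite set $\mathcal N$ of positive integers with the following property. If, for each $n\in\mathcal N$, $F_n:\mathbb R^M\to\mathbb R^M$ is a circuit of exp-depth in $[n,rn]$, then*
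$$S=\{w\in\mathbb R^q\mid\exists x\ \forall n\in\mathcal N:\ w\in B_{F_n(x)}\}$$
*is thin.*

**Proof** For $q=0$ the set $B$ is empty, so assume $q\ge1$. Decompose $B$ into o-minimal cells. Since the fibers are thin, each cell is a graph in some coordinate $w_j$. Thus $B=Z^1\cup\dots\cup Z^q$, where in $Z^j$ only finitely many values of $w_j$ are possible once all other coordinates are fixed. Let $\ell$ be the largest of the numbers that Lemma 4 gives for the $Z^j$. Choose $\mathcal N$ with $qM+1$ elements such that each $n\in\mathcal N$ satisfies
$$n>\ell+\sum_{n'\in\mathcal N,\ n'<n}(\ell+rn'). \tag{4}$$

By the pigeonhole principle, $S$ is covered by the finitely many definable sets
$$\{w\mid\exists x\ \forall n\in\mathcal N':\ (F_n(x),w)\in Z^j\},\qquad1\le j\le q,\quad\mathcal N'\subseteq\mathcal N,\quad|\mathcal N'|=M+1 .$$
Suppose that one of them has interior. Fix the coordinates other than $w_j$ so that $\tau=w_j$ can range over an interval within this set. Choose a definable witness $x(\tau)$.

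Shrink the interval so that $x$ and the values of all gates of the circuits $F_n$ along $x$ are analytic. Apply Lemma 4 successively to the curves $F_n(x(\tau))$, $n\in\mathcal N'$. By Lemma 3 there is a derivation $D$ with $D\tau=1$ that has gain $\lambda$ on all the resulting functions $u_i$ and on the inputs of all exponential gates.

A semialgebraic map does not increase the dimension of a Zariski closure. So the value of a semialgebraic gate is algebraic over the subfield of $\mathcal M$ generated over $\mathbb R$ by its inputs. Its $D$-derivative is therefore an $\mathcal M$-linear combination of those of its inputs. An exponential gate contributes a factor in $\lambda\mathcal M$. Summing over paths gives
$$D(F_n(x))=J_n\cdot Dx,$$
where $J_n$ is a matrix over $\mathcal M[\lambda]$ whose entries are divisible by $\lambda^n$ and have degree at most $rn$. Substituting into (3), we obtain
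$$\Delta_n=c_n\cdot Dx\qquad(n\in\mathcal N'). \tag{5}$$
Here $\Delta_n\ne0$ has degree at most $\ell$. The row vector $c_n\in\mathcal M[\lambda]^M$ is divisible by $\lambda^n$ and has degree at most $\ell+rn$.

These $M+1$ rows are linearly dependent over $\mathcal M(\lambda)$. Take the least $n$ for which $c_n$ lies in the span of the earlier rows. The earlier rows are independent. Let $R\ne0$ be one of their maximal minors, or $R=1$ if there are no earlier rows. By Cramer's rule
$$R\,c_n=\sum_{n'<n}R_{n'}\,c_{n'} .$$
Each $R_{n'}$ is a determinant with one row taken from $c_n$, and so is divisible by $\lambda^n$. Multiplying by $Dx$ and using (5) gives
$$R\,\Delta_n=\sum_{n'<n}R_{n'}\,\Delta_{n'} .$$
The right side is divisible by $\lambda^n$. The left side is a non-zero polynomial, of degree less than $n$ by (4). This is a contradiction. ■

## 6 Languages beyond the Sigmoid Architecture

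Theorem 3 concerns exact relations along continuous families. A recognizer only has to produce correct signs on countably many trees, and it may encode information in any way it likes. This section bridges the gap. The point is that a tree can be compared with arbitrarily large siblings within a bounded number of steps.

### 6.1 Sliding Comparisons

**Definition 4 (Sliding Comparison)** A *sliding comparison* in a language $\mathcal L$ consists of

- three sets $\mathcal A,\mathcal B,\mathcal C$ of tuples of trees, each with a fixed tuple length, and a term $C$,
- open intervals $I,J$ and maps $v:\mathcal B\to\mathbb R$, $v':\mathcal C\to\mathbb R$ whose images contain dense subsets of $I$ and $J$, respectively,
- an increasing homeomorphism $\varphi_s$ of $\mathbb R$ for each $s\in\mathcal A$,

subject to two conditions.

1. $C[s,t,t']\in\mathcal L$ if $\varphi_s(v(t))>v'(t')$, and $C[s,t,t']\notin\mathcal L$ if $\varphi_s(v(t))<v'(t')$.
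2. For each non-empty finite set $\mathcal N$ of positive integers there are tuples of terms $P_n$ $(n\in\mathcal N)$ as follows. All variables of $P_n$ occur at depth exactly $n$. For each $s\in\mathcal A$, the tuples $P_n[s]$ lie in $\mathcal A$, and $\psi_s=\varphi_{P_n[s]}$ does not depend on $n$. The graphs of the maps $\psi_s$ together contain a dense subset of $I\times J$.

The typical first condition is the test "$s+t>t'$". The second says that the same information can be placed at different depths.

### 6.2 Limits of Tests

Let $E\subseteq\mathbb R^n\times\mathbb R$ be countable. A set $U\subseteq\mathbb R^n$ *cuts $E$ at* $\beta$ if, for all $(\xi,\theta)\in E$, $\theta<\beta$ implies $\xi\in U$ and $\theta>\beta$ implies $\xi\notin U$.

**Lemma 5 (Limit Tests)** *Suppose that one definable family contains sets cutting $E$ at densely many points of an open interval $I$. Then there are a definable family $(U_y)_{y\in\mathbb R^q}$, an open interval $I'\subseteq I$, a dense $G_\delta$ set $G\subseteq I'$ and a continuous map $y:G\to\mathbb R^q$ such that*

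a. *$U_{y(\beta)}$ cuts $E$ at $\beta$ for every $\beta\in G$,*

b. *$y(G)$ is not contained in a thin set.*

**Proof** Given $\beta\in I$, take members of the family that cut at points $\beta_i\to\beta$. Their ultralimit cuts at $\beta$, and it is definable by (F3).

For a formula $\chi(\xi,y)$ without parameters, let $A_\chi$ be the set of pairs $(\beta,y)$ such that $\beta\in I$ and the set defined by $\chi(\cdot,y)$ cuts at $\beta$. It is Borel, being a countable intersection of definable sets. There are countably many formulas, and the projections of the sets $A_\chi$ cover $I$. So one projection is non-meager, and (F5) gives data satisfying (a).

Among all data satisfying (a), choose one with $q\ge0$ minimal. Suppose $y(G)$ lies in a thin set, that is, in finitely many o-minimal cells of dimension less than $q$. The preimage of one of these cells is Borel and non-meager. It therefore contains a dense $G_\delta$ subset of a subinterval. A coordinate projection maps this cell injectively into some $\mathbb R^{q'}$ with $q'<q$. Re-indexing the family by this projection contradicts the minimality of $q$. ■

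**Theorem 4** *No shortcut-free FA recognizes a language that contains a sliding comparison.*

**Proof** Suppose one does. Extend $\tilde g$ to tuples of trees. Evaluating $C$ with the cells and applying the read-out gives a definable relation $R$ such that $R(\tilde g(s),\tilde g(t),\tilde g(t'))$ holds iff $C[s,t,t']\in\mathcal L$.

*Step 1: making both test values continuous.* Let
$$E=\big\{\big((\tilde g(s),\tilde g(t')),\ \varphi_s^{-1}(v'(t'))\big)\ \big|\ s\in\mathcal A,\ t'\in\mathcal C\big\}.$$
By Condition 1, the set $\{(x,z)\mid R(x,\tilde g(t),z)\}$ cuts $E$ at $v(t)$. Lemma 5 gives a family $(U_y)$, an interval $I'\subseteq I$ and a map $y:G\to\mathbb R^{q_1}$. Choose a countable dense set $G_0\subseteq G$, and let
$$E'=\big\{\big((\tilde g(s),y(\beta)),\ \varphi_s(\beta)\big)\ \big|\ s\in\mathcal A,\ \beta\in G_0\big\}.$$
The set $\{(x,y)\mid(x,\tilde g(t'))\notin U_y\}$ cuts $E'$ at $v'(t')$. Lemma 5 gives a family $(V_z)$, an interval $J'\subseteq J$, a dense $G_\delta$ set $H\subseteq J'$ and a map $z:H\to\mathbb R^{q_2}$.

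Put $W_x=\{(y,z)\mid(x,y)\in V_z\}$ and $w(\beta,\gamma)=(y(\beta),z(\gamma))$. For $s\in\mathcal A$, $\beta\in G_0$ and $\gamma\in H$ we have
$$\varphi_s(\beta)<\gamma\ \Rightarrow\ w(\beta,\gamma)\in W_{\tilde g(s)},\qquad\varphi_s(\beta)>\gamma\ \Rightarrow\ w(\beta,\gamma)\notin W_{\tilde g(s)}. \tag{6}$$

*Step 2: ties lie on boundaries.* Let $B_x$ be the boundary of $W_x$ in $\mathbb R^{q_1+q_2}$. This is a definable family of thin sets. Suppose $\beta\in G$ and $\gamma=\varphi_s(\beta)\in H$. Approach $\beta$ from both sides by points of $G_0$. Then (6) and the continuity of $y$ give
$$w(\beta,\gamma)\in B_{\tilde g(s)}. \tag{7}$$

*Step 3: ties form a thin set.* Take $\mathcal N$ from Theorem 3, applied to $B$ and the number $r$ of Definition 3. Take the terms $P_n$ from Condition 2. Evaluating $P_n$ with the cells gives a circuit $F_n$ of exp-depth in $[n,rn]$, and $F_n(\tilde g(s))=\tilde g(P_n[s])$. Let
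$$T=\{(\beta,\gamma)\in G\times H\mid\gamma=\psi_s(\beta)\text{ for some }s\in\mathcal A\}.$$
For $(\beta,\gamma)\in T$ with witness $s$, apply (7) to each $P_n[s]$. This gives $w(\beta,\gamma)\in B_{F_n(\tilde g(s))}$ for all $n\in\mathcal N$. So $w(T)$ lies in the thin set $S$ of Theorem 3.

*Step 4: ties are dense.* Since $\psi_s$ is a homeomorphism, $G\cap\psi_s^{-1}(H)$ is comeager, and hence dense, in the open set $I'\cap\psi_s^{-1}(J')$. Together with Condition 2, this shows that $T$ is dense in $I'\times J'$. By continuity the closure $\overline S$, which is also thin, contains $y(G)\times z(H)$.

By Lemma 5b for $z$, the fiber of $\overline S$ over each point of $y(G)$ is not thin. By Lemma 5b for $y$, the points with non-thin fiber do not form a thin set. So $\overline S$ is not thin by (F2), a contradiction. ■

### 6.3 Examples and Consequences

For trees over $\Sigma_0$ define
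$$\mu(a)=1,\qquad\mu(b)=0,\qquad\mu(f(s,t))=\tfrac12\big(\mu(s)+\mu(t)\big).$$
This is the probability that a random descent from the root ends in $a$. It takes exactly the dyadic values in $[0,1]$.

**Theorem 5** *None of the following languages is recognized by a shortcut-free FA. In particular, none is recognized by a sigmoid FA of any size, depth or order, with any real weights.*

a. *$\mathcal L_\mu=\{t\mid\mu(t)>1/3\}$.*

b. *The terms over $\{+,\times,1,-1\}$ with positive value.*

c. *The trees $f(s,t)$ over $\Sigma_0$ such that $yd(s)$ comes after $yd(t)$ in dictionary order.*

d. *The trees over $\Sigma_0$ with $\#_a>\theta\,\#_b$, for any fixed irrational $\theta>0$.*

e. *The trees $f(s,t)$ over $\Sigma_0$ such that $s$ has a larger proportion of $a$-leaves than $t$.*

**Proof** For (a) to (d) we exhibit sliding comparisons. Unless stated otherwise, $\mathcal A,\mathcal B,\mathcal C$ consist of all trees, $I=J=(0,1)$ and $\varphi_s(\beta)=\beta+v(s)$.

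a. Take $C=f(f(X,Y),f(Z,b))$, $v=\mu$, $v'=4/3-\mu$, $I=(0,1/3)$ and $J=(1/3,1)$. Let $P_n$ be the complete binary tree of height $n$ with all leaves $X$. It preserves $\mu$.

b. Let all three sets consist of the pairs of terms whose second term has positive value. Let $v=v'$ be the quotient of the two values. Take
$$C=X_1Y_2Z_2+Y_1X_2Z_2+(-1)Z_1X_2Y_2 .$$
Let $P_n$ multiply each of its two variables $n$ times by $1$.

c. Read $a$ as $0$ and $b$ as $1$, and let $v(t)=v'(t)$ be the binary fraction $0.yd(t)$. A strict inequality between such fractions implies the same inequality in dictionary order. Take $C=f(f(X,Y),Z)$ and $\varphi_s(\beta)=v(s)+2^{-|yd(s)|}\beta$.

Put $N=\max\mathcal N$. Let $P_n$ have $X$ as its leftmost leaf, at depth $n$, and exactly $N$ further leaves, all labeled $a$. Then $\psi_s(\beta)=v(s)+2^{-|yd(s)|-N}\beta$, and these graphs are dense in the unit square.

d. Take $v=\#_a-\theta\,\#_b$ and $v'=-v$. The values are dense in $\mathbb R$ because $\theta$ is irrational. With $C$ and $P_n$ as in (c), we get $\psi_s(\beta)=\beta+v(s)+N$.

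e. Suppose a shortcut-free FA recognizes this language. Choose trees $t_i$ with $\#_a(t_i)/\#_b(t_i)\to\sqrt2$. By (F3) the sets $\{x\mid h(g_f(x,\tilde g(t_i)))>0\}$ have a definable ultralimit $U$. We have $\tilde g(s)\in U$ iff $\#_a(s)>\sqrt2\,\#_b(s)$. Taking the indicator function of $U$ as a new read-out contradicts (d). ■

**Corollary 1 (Incomparability)** *Let $\sigma$ be the identity, the ReLU or the saturated linear function. The class of tree languages recognized by first-order FA with transfer function $\sigma$ is incomparable with the class recognized by sigmoid FA.*

**Proof** By Theorems 1 and 2a, $\mathcal L_2$ belongs only to the sigmoid class. On the other hand, the single neuron
$$x=\sigma\big(\tfrac12x_1+\tfrac12x_2+[\text{label}=a]\big),\qquad nil=0,$$
computes $\mu$. With the output $\sigma(x-1/3)$ it recognizes $\mathcal L_\mu$, which is not in the sigmoid class by Theorem 5a. ■

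**Remarks** A Tree-LSTM (Tai et al. [29]) with one memory cell and all gates fixed at $1/2$ can store $\mu/4$, and so recognizes $\mathcal L_\mu$. Its linear memory path therefore cannot be replaced by any amount of width, depth, precision or multiplicative interaction in a shortcut-free cell.

Theorem 4 also applies to sequence encoders. Let three binary fractions be read, most significant digit first, by sigmoid recurrent networks. Then no definable function of the three final states decides whether the sum of the first two exceeds the third. Here the words are unary chains below a ternary root, $I=(0,1/2)$, $J=(1/2,1)$, and $P_n$ appends $n$ zeros.

## 7 Related Work

Simulations of finite tree automata by recursive networks were given by Sperduti [28], Küchler [20], Gori et al. [11] and Carrasco and Forcada [7]. The non-regular example in [20] is the word language $a^nb^n$ of Hölldobler et al. [13], written as a set of unary trees. Theorem 1 proves Conjecture 1 of [20] for genuinely branching languages, and settles the relation to $BOL$ left open in its Figure 8.

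For graph neural networks, analytic activations separate inputs that piecewise linear ones of bounded size cannot (Aamand et al. [1], Khalife and Basu [16], Amir et al. [2], Bravo et al. [6]). The count in Theorem 2a is of the same kind as that in [16]. Those results concern distinct embeddings. Theorem 1 needs more, because the network itself must compare codes, possibly from different depths, and go on computing with the outcome. The finite differences in Lemma 1 are standard (Pinkus [25]). Barceló et al. [4] separate ReLU from eventually constant activations for Boolean graph queries.

For words, Siegelmann and Sontag [27] and Kilian and Siegelmann [17] proved universality when extra computation time is allowed. Moore [24] obtained real-time lower bounds by counting arguments of VC type. Separations of $\tanh$ networks from LSTM or ReLU networks have been argued under finite precision (Weiss et al. [30]), and from LSTMs under saturation (Merrill [22]). Knorozova and Ronca [19] use a neutral input symbol to limit cascades with positive recurrent weights, and Condition 2 of Definition 4 has a similar role. Mijoski and Karbevski [23] ask when a feedforward block can absorb its skip connection as an identity of functions. The case for a linear memory path goes back to the gradient analysis of Hochreiter and Schmidhuber [12]. We know of no earlier language that separates a linear neuron from sigmoid networks of unrestricted size, weights and precision.

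Combining the theorems of Wilkie and Ax to prove non-definability is an idea of Bianconi [5]. The claim inside Lemma 4 is a version of the known description of definable closure by non-singular exponential systems and derivations (Wilkie [31], Jones and Wilkie [14], Kirby [18]). To our knowledge, the new steps are the indeterminate gain, the degree argument of Theorem 3, and the passage from signs to exact relations in Section 6.

## 8 Conclusions

Table 1 summarizes the results for first-order connections and exact arithmetic.

| Language | threshold | ReLU or saturated linear | sigmoid |
|---|---|---|---|
| regular tree languages | yes | yes | yes |
| $\mathcal L_2=OL[f(X,X)]$ | no | no | yes, but not with a margin |
| all constraint automata | no | no | yes, one layer |
| $\mathcal L_\mu$ | no | yes, one neuron | no |

*Table 1: Recognizability by folding architectures with different transfer functions.*

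The sigmoid architecture can test subtrees for identity, because identical subtrees are distorted identically. It cannot carry a quantity through different numbers of levels and then compare it with unlimited accuracy.

Both statements concern exact recognition of all trees. Theorem 1 needs unbounded precision, and Theorem 4 gives no bound on the size of the first misclassified tree.

Several questions remain open. Our method needs densely ordered test values, so it does not decide whether a sigmoid FA can recognize the plain majority $\#_a>\#_b$, or the equality of two yields. It also relies on the exponential function. We do not know whether algebraic sigmoids such as $y/\sqrt{1+y^2}$ are subject to the same limitation.
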